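# The Sharp Price of Nonnegativity for Orthonormal Features in Graph-Regularized Deep Matrix Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Graph-regularized deep nonnegative matrix factorization seeks features that are both nonnegative and smooth on a graph. We determine how much these two requirements conflict when the $k$ features are orthonormal. Without the sign constraint, the smoothest features are Laplacian eigenvectors, with energies $\lambda_1\le\dots\le\lambda_k$. We prove that every finite weighted graph with at least $k$ vertices carries exactly $k$ nonnegative orthonormal features, each of energy $O(\lambda_k\log(k+1))$, with total energy $O(\sum_{j\le k}\lambda_j\log(j+1))$. The logarithm is necessary in general, and it disappears on graphs that exclude a fixed minor. This replaces the factor $k^6$ of Lee, Oveis Gharan and Trevisan by the optimal one, and it implies the recent sharp higher-order Cheeger inequality. We also evaluate exactly, on nonnegative targets with orthonormal rows, the depth-$N$ regularizer that combines $\ell_{2,1}$-norms with a graph Laplacian. For the minimum of this regularizer over orthonormal targets, the worst-case price of nonnegativity is $\Theta((\log k)^{1/(2N-1)})$. The results are existence theorems with large absolute constants.**

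***Index Terms*—Deep nonnegative matrix factorization, group sparsity, graph regularization, Ky Fan theorem, Dirichlet partitions**

## I. Introduction

Nonnegative matrix factorization (NMF) describes data as sums of interpretable parts [2]. Deep factorizations arrange the parts in layers [3], and graph regularization asks that they vary slowly between similar samples [4]. Yang [1] recently combined these ideas with $\ell_{2,1}$-norm penalties in the $\ell_{2,1}$-SSGDNMF method for clustering.

Such methods presume that nonnegative, structurally sparse features can still preserve the geometry of the graph. Laplacian eigenvectors preserve it optimally, but they change sign. Nonnegative orthonormal features have disjoint supports, so they describe clusters directly [6]. However, each must drop to zero before the next begins, and this costs energy.

We ask how large this cost can be. The question is hardest when all $k$ features are required, as in clustering with $k$ classes. Earlier estimates of the energy either give up a fraction of the features or lose a power of $k$. Moreover, the regularizer of [1] turns out to be a concave function of the individual energies. Estimating it requires control over the whole spectrum below $\lambda_k$.

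### A. Contributions

(1) We prove a nonnegative counterpart of Ky Fan's theorem with the optimal logarithmic loss (Theorem 2). It rests on two new results: a sharp localization theorem for exactly $k$ functions (Theorem 4), and a constant-loss method for combining different frequency scales (Theorem 5).

(2) We compute the regularizer of [1] on nonnegative orthonormal targets, for every depth and with unrestricted widths (Theorem 1). We then determine its price of nonnegativity up to absolute constants (Theorem 3).

(3) We derive Cheeger inequalities for exactly $k$ sets, and an additive guarantee for one-layer orthogonal NMF with a data term (Corollaries 1 and 2).

Section II fixes notation and Section III reviews earlier work. Section IV states the main results, Section V describes the construction, and Section VI gives consequences. Section VII concludes. All proofs appear in the Supplementary Material after the references.

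## II. Notations

The graph has vertex set $V=[R]$, symmetric edge weights $w_{xy}\ge0$ and vertex weights $\mu_x>0$. We write $\langle f,g\rangle=\sum_x\mu_xf(x)g(x)$ and

$$Lf(x)=\frac1{\mu_x}\sum_yw_{xy}(f(x)-f(y)),\qquad E(f)=\langle f,Lf\rangle=\sum_{\{x,y\}}w_{xy}(f(x)-f(y))^2 .$$

The choice $\mu\equiv1$ gives the Laplacian used in [1]. Taking $\mu$ to be the degrees gives the normalized Laplacian. Throughout, $k\le R$ and $C,C_0,C_1,C_2$ are absolute constants.

Table I: Main notations

| Notation | Definition |
|---|---|
| $\lambda_1\le\dots\le\lambda_R$ | eigenvalues of $L$ |
| $\lambda_1(S)\le\lambda_2(S)$ | lowest eigenvalues of $E$ on functions vanishing outside $S$; $\infty$ if $S$ has too few vertices |
| ground state of $S$ | a nonnegative unit-norm function vanishing outside $S$, with energy $\lambda_1(S)$ |
| $\Lambda_k$ | minimum of $\max_j\lambda_1(S_j)$ over disjoint nonempty $S_1,\dots,S_k$ |
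| $\Gamma_k$ | $\log(k+1)$; if the graph has no $K_r$ minor, one may instead take $\Gamma_k=r^4$ |
| $\Vert A\Vert_{2,1}$ | sum of the Euclidean norms of the rows of $A$ |

Ground states exist because $E(|f|)\le E(f)$. Both $\lambda_1(S)$ and $\lambda_2(S)$ can only increase when $S$ shrinks.

## III. Preliminaries

Let $\mu\equiv1$. The method of [1] minimizes $\frac12\|X-A_1\cdots A_N\|_F^2+\mathcal P(A)$ over nonnegative factors, where

$$\mathcal P(A)=\sum_{i=1}^{N-1}\beta_i\|A_i\|_{2,1}+\frac\alpha2\operatorname{Tr}(A_NLA_N^T),\qquad \alpha,\beta_i>0. \tag{1}$$

Here samples are columns, and we have renamed the sparsity parameters $\beta_i$. Norm penalties on factors are known to induce concave penalties on their product [13], [14].

For the graph term alone, Ky Fan's theorem [5] states that

$$\min\{\operatorname{Tr}(HLH^T):H\in\mathbb R^{k\times R},\ HH^T=I\}=\lambda_1+\dots+\lambda_k. \tag{2}$$

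Adding the constraint $H\ge0$ gives the Dirichlet partition problem, whose relation to NMF was studied in [7].

Miclo [8] conjectured that $\Lambda_k/\lambda_k$ is bounded in terms of $k$ alone. Lee, Oveis Gharan and Trevisan [9, Theorem 1.5 and Lemma 2.1] proved

$$\lambda_k/2\le\Lambda_k\le O(k^6)\,\lambda_k. \tag{3}$$

Polylogarithmic losses are known when a constant fraction of the $k$ parts is given up [9]–[11]. In particular, [11] obtains a single logarithm for partitions with buffers.

Li [12] recently found exactly $k$ disjoint sets of conductance $O(\sqrt{\lambda_k\log(k+1)})$, using cut improvement and adaptive spectral localization. Indicators of these sets bound $\Lambda_k$ only in terms of $\sqrt{\lambda_k}$. We know of no earlier bound on $\Lambda_k/\lambda_k$ that is subpolynomial in $k$.

## IV. The Price of Nonnegativity

Let $\Omega_N(H)$ be the infimum of (1) over real factorizations $H=A_1\cdots A_N$ with arbitrary inner widths. Define $\Omega_N^+(H)$ in the same way with nonnegative factors. Put

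$$q=\frac1{2N-1},\qquad c_N=\Big(N-\frac12\Big)\Big(\alpha\prod_{i<N}\beta_i^2\Big)^q .$$

We compare the least costs of $k$ orthonormal features:

$$O_{N,k}=\min_{HH^T=I_k}\Omega_N(H),\qquad O^+_{N,k}=\min_{H\ge0,\ HH^T=I_k}\Omega_N^+(H).$$

**Theorem 1.** *Let $\mu\equiv1$ and $N\ge1$.*

*(i) If $H\ge0$ has orthonormal rows $h_1,\dots,h_k$, then $\Omega_N^+(H)=c_N\sum_jE(h_j)^q$.*

*(ii) $O_{N,k}=c_N\sum_{j\le k}\lambda_j^q$.*

To compare these two sums at every depth, we match features with eigenvalues almost one to one.

**Theorem 2 (nonnegative Ky Fan theorem).** *For every weighted graph and every $k\le R$, there are nonnegative orthonormal functions $h_1,\dots,h_k$ and a map $\iota:[k]\to[k]$, taking no value more than twice, such that*

$$E(h_j)\le C\,\Gamma_{\iota(j)}\,\lambda_{\iota(j)}\qquad(j\in[k]).$$

*In particular, $\max_jE(h_j)\le C\Gamma_k\lambda_k$ and $\sum_jE(h_j)\le2C\sum_{j\le k}\Gamma_j\lambda_j$.*

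**Theorem 3.** *Let $\mu\equiv1$ and $N\ge1$.*

*(i) Every graph satisfies $O_{N,k}\le O^+_{N,k}\le2(C\Gamma_k)^q\,O_{N,k}$.*

*(ii) For $k\ge3$, the hypercube graph $\{0,1\}^k$ satisfies*

$$\Lambda_k\ge\tfrac12\lambda_k\log k,\qquad O^+_{N,k}\ge\tfrac12\big(\tfrac12\log\tfrac k2\big)^q\,O_{N,k}.$$

**Remark 1.** *(i) The map $\iota$ cannot be made injective. On a connected graph with $k\ge2$, every $h_j$ has positive energy, while $\lambda_1=0$.*

*(ii) Up to scaling, the hypercube is the heat-kernel $k$-nearest-neighbor graph of the points $\{0,1\}^k$. The lower bound therefore applies to the graphs used in [1].*

*(iii) The price falls with depth because the exponent $q$ falls; the same features serve all depths. Theorem 3 concerns the regularizer on orthonormal targets. It does not describe the minimizers of the full deep objective for arbitrary data.*

## V. The Proposed Construction

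### A. Localization of exactly k functions

**Theorem 4.** *Every weighted graph satisfies $\Lambda_k\le C_1\Gamma_k\lambda_k$ for all $k\le R$.*

Random rounding readily produces half of the required sets. We would be done if each could be split in two, so we first dispose of the sets that cannot be split.

Fix a scale $a>0$, and call $S$ *rigid* if $\lambda_2(S)\ge4a$. A single variational problem finds the relevant rigid sets simultaneously. Each of them uses up only one dimension of the low eigenspace.

**Algorithm 1:** Construction of $k$ disjoint sets. No running time is claimed.

1. Minimize $\sum_i(E(\psi_i)-a\|\psi_i\|^2)$ over families of functions $\psi_i:V\to[0,1]$ with disjoint rigid supports.
2. Keep a core of each of the $m$ nonempty supports. Stop if $m\ge k$.
3. Impose $m$ linear conditions on the first $k$ eigenfunctions, and cut the remaining functions off from the cores.
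4. Round the resulting space to $\lceil(k-m)/2\rceil$ disjoint sets.
5. Split each of these sets in two. Minimality in Step 1 guarantees that none is rigid.

### B. Combining the scales

**Theorem 5.** *For every weighted graph and every $k\le R$, there are disjoint nonempty sets $I_1,\dots,I_k$ and a map $\iota:[k]\to[k]$, taking no value more than twice, such that $\lambda_1(I_j)\le C_2\Lambda_{\iota(j)}$.*

The proof moves from low to high frequencies. A time-reversal argument shows that each new set can be shrunk to meet at most one old set. Old sets are then either kept unchanged or replaced by two new ones, so the losses do not accumulate.

Theorem 2 follows from Theorems 4 and 5 by taking $h_j$ to be a ground state of $I_j$.

## VI. Consequences

**Corollary 1.** *Let $\mu$ be the degrees, assumed positive. There are $k$ disjoint nonempty sets $S$, each with conductance $E(1_S)/\|1_S\|^2\le\sqrt{2C_1\Gamma_k\lambda_k}$.*

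For general graphs this is Li's theorem [12], with a different proof. For planar graphs it gives conductance $O(\sqrt{\lambda_k})$, where [9, Theorem 1.2] has $O(\sqrt{\lambda_{2k}})$.

**Corollary 2.** *Let $\mu\equiv1$ and $X\ge0$, and let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $X^TX-\alpha L$. Consider*

$$\min_{U,\ HH^T=I_k}\ \tfrac12\|X-UH\|_F^2+\tfrac\alpha2\operatorname{Tr}(HLH^T).$$

*Imposing $U\ge0$ and $H\ge0$ raises the minimum by at most $C\log(k+1)\sum_{j\le k}(\gamma_1-\gamma_j)$.*

## VII. Conclusion

We determined the worst-case cost of making $k$ orthonormal graph features nonnegative. It is of order $\log k$ for the Laplacian energy, and of order $(\log k)^{1/(2N-1)}$ for the depth-$N$ regularizer of [1]. It is bounded on graphs that exclude a fixed minor. Our constants are far too large for numerical use, and we leave open whether the features can be found in polynomial time.

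## Supplementary Material

### A. Elementary tools

On an edge $\{x,y\}$, write $\Delta f=f(x)-f(y)$ and $\bar f=(f(x)+f(y))/2$. Expanding edge by edge gives the standard ground-state identity

$$E(\psi f)=\langle L\psi,\psi f^2\rangle+\sum_{\{x,y\}}w_{xy}\psi(x)\psi(y)(\Delta f)^2. \tag{4}$$

Also, $\langle f,Lg\rangle\le0$ whenever $f,g\ge0$ have disjoint supports.

Let $(X_s)$ be the continuous-time Markov chain with generator $-L$. It is reversible with respect to $\mu$. Its semigroup $P^U_s$, killed on leaving $U$, is self-adjoint with norm $e^{-s\lambda_1(U)}$.

The first two lemmas are standard; the second is a Caccioppoli inequality.

**Lemma 1.** *If $|S|\ge2$, then $S$ contains two disjoint nonempty sets with $\lambda_1(\cdot)\le\lambda_2(S)$.*

*Proof.* Let $u$ be a ground state and $f\perp u$ a second eigenfunction of $S$. If $f$ has one sign, then $u$ and $f$ have disjoint supports, and we take these supports. Otherwise $E(f_+)\le\langle f_+,Lf\rangle=\lambda_2(S)\|f_+\|^2$, and likewise for $f_-$. ∎

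**Lemma 2.** *Let $0\le\varphi\le1$ satisfy $L\varphi\le b\varphi$, where $b>0$. Let $\theta:[0,1]\to[0,1]$ be $M$-Lipschitz, where $M\ge1$. Then every $f$ satisfies*

$$E(f\,\theta(\varphi))\le10M^2\big(E(f)+b\|f\varphi\|^2\big).$$

*Proof.* Put $D=\sum w\bar f^{\,2}(\Delta\varphi)^2$. The product rule $\Delta(fg)=\bar f\Delta g+\bar g\Delta f$ and Cauchy–Schwarz give

$$b\|f\varphi\|^2\ge\langle f^2\varphi,L\varphi\rangle=\sum w\big[\overline{f^2}(\Delta\varphi)^2+2\bar\varphi\bar f\,\Delta f\,\Delta\varphi\big]\ge D-2\sqrt{DE(f)}\ge\tfrac D2-2E(f).$$

The product rule also gives $E(f\theta(\varphi))\le2E(f)+2M^2D$. Combine the two bounds. ∎

**Lemma 3.** *Let $b>0$ and $\lambda_1(S)\le b/2$. There is a largest function $\varphi$ with $0\le\varphi\le1_S$ and $L\varphi\le b\varphi$ on $V$, which we call the $b$-plateau of $S$. For $0<\varepsilon<1$, the set $I=\{\varphi>1-\varepsilon\}$ has the following properties.*

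*(i) $\lambda_1(I)\le30b/\varepsilon^2$.*

*(ii) From any $x\in I$, the chain leaves $S$ by time $s$ with probability at most $\varepsilon+bs$.*

*Proof.* The admissible functions form a compact set closed under pointwise maxima, so a largest one exists. Let $u$ be a ground state of $S$. Since $u/\max u$ is admissible, $\varphi>0$ on the support of $u$.

If $x\in S$ and $\varphi(x)<1$, then $L\varphi(x)=b\varphi(x)$. Otherwise we could raise $\varphi(x)$ slightly, which only lowers $L\varphi$ elsewhere. If $\varphi(x)=1$, then $L\varphi(x)\ge0$.

Apply (4) with $\psi=\varphi$ and $f=u/\varphi$, taking $f=0$ where $u=0$. This gives

$$b/2\ge E(u)\ge b\|u1_{\{\varphi<1\}}\|^2 .$$

Let $\theta(z)=(1-(1-z)/\varepsilon)_+$. Then $u\,\theta(\varphi)$ is supported in $I$ and has squared norm at least $1/2$. By Lemma 2 its energy is at most $15b/\varepsilon^2$. This proves (i).

The process $e^{bs}\varphi(X_s)$ is a submartingale. Stopping it on leaving $S$ gives $1-\varepsilon\le e^{bs}\,\mathbb P_x(\text{no exit by time }s)$, which proves (ii). ∎

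### B. Rounding to half the dimension

The next lemma is a version for subspaces of the rounding results in [9]–[11]. The radial projection, the cap estimate and the merging step come from [9]. The Poisson coupling is that of [17].

**Lemma 4.** *There is $\Theta_k$ with $1\le\Theta_k\le C_0\Gamma_k$ and the following property. Let $\mathcal F$ be a space of dimension $d\in[k]$ of functions supported in $U$, with $E(f)\le\lambda\|f\|^2$ on $\mathcal F$ and $\lambda>0$. Then $U$ contains $\lceil d/2\rceil$ disjoint sets with $\lambda_1(\cdot)\le\Theta_k\lambda$.*

*Proof.* Let $F:V\to\mathbb R^d$ have an orthonormal basis of $\mathcal F$ as its coordinates. On $V'=\{F\ne0\}$, put

$$z_x=F(x)/|F(x)|,\qquad \delta_{xy}=|z_x-z_y|,\qquad \nu_x=\mu_x|F(x)|^2 .$$

Then $\nu(V')=d$. Since $\sum_y\nu_y(z_y\cdot z_x)^2=1$, we have

$$\nu\{y:\delta_{xy}\le1/4\}\le(32/31)^2<1.07. \tag{5}$$

*Step 1: random cutoffs.* We construct random functions $\chi_j:V'\to[0,1]$ with disjoint supports such that, for some $1\le B=O(\Gamma_k)$:

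- (a) $\mathbb P(\max_j\chi_j(x)=1)\ge0.95$ for every $x$;
- (b) if $\delta_{xy}>1/4$, then $x$ and $y$ lie in a common support with probability at most $1/(16d)$;
- (c) $\mathbb E\sum_j(\Delta\chi_j)^2\le B\delta_{xy}^2$ on every edge inside $V'$.

Let $(g_j,T_j)$ be a Poisson process on $\mathbb R^d\times(0,\infty)$ with intensity $\mathcal N(0,I)\otimes dT$. Set $\tau^2=128\log(16k)$ and

$$Y_j(x)=\tau g_j\cdot z_x-\tfrac{\tau^2}2-\log T_j,\qquad \chi_j=\min\Big\{1,\ 20\big(Y_j-\max_{l\ne j}Y_l\big)_+\Big\}.$$

By the mapping theorem, $(g_j,e^{-Y_j(x)})$ is Poisson with intensity $\mathcal N(\tau z_x,I)\otimes dT$. Hence the gap between the two largest scores at $x$ is exponential with mean one. Since $e^{-1/20}>0.95$, (a) holds.

The two leading indices at $x$ have marks distributed as $\mathcal N(\tau z_x,I)$. For each of them, $\xi_j=Y_j(x)-Y_j(y)$ is therefore normal with mean $\sigma^2/2$ and variance $\sigma^2$, where $\sigma=\tau\delta_{xy}$. The same holds for $-\xi_j$ at the two leading indices at $y$.

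If $x$ and $y$ have the same winner, then either the winner at $x$ has $\xi\le0$ or the winner at $y$ has $\xi\ge0$. The total probability is at most $e^{-\sigma^2/8}$, which proves (b).

For (c), let $Z$ be the largest $|\xi_j|$ among these at most four leading indices. Only the winners at $x$ and at $y$ can have $\Delta\chi_j\ne0$. For them, the maxima defining $\chi_j(x)$ and $\chi_j(y)$ are attained among the leading indices, so $|\Delta\chi_j|\le40Z$. Thus

$$\sum_j(\Delta\chi_j)^2\le\min\{2,\,3200Z^2\},\qquad \mathbb EZ^2\le4\sigma^2+\sigma^4 .$$

Treating $\sigma\le2$ and $\sigma>2$ separately gives (c) with $B=25600\tau^2$.

For graphs with no $K_r$ minor, we use the padded partition theorem of Klein–Plotkin–Rao and Fakcharoenphol–Talwar, as stated in [9, Theorem 2.5]. Every shortest-path metric on such a graph has a random partition into parts of diameter at most $1/4$, such that each ball of radius $\rho=\Omega(r^{-2})$ lies within one part with probability at least $0.95$.

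Apply this to each component of the graph induced on $V'$, with edge lengths $\delta_{xy}$ and with edges of length zero contracted. Let $\chi_j(x)$ be the distance from $x$ to the complement of part $j$, divided by $\rho$ and capped at one. Then (a)–(c) hold with $B=\max\{1,2/\rho^2\}$.

*Step 2: counting.* Let $f_j=|F|\chi_j$, extended by zero, and let $m_j=\|f_j\|^2$. On an edge with $|F(x)|\ge|F(y)|>0$,

$$\sum_j(\Delta f_j)^2\le2(\Delta|F|)^2+2|F(y)|^2\sum_j(\Delta\chi_j)^2 .$$

Since $|\Delta F|^2=(\Delta|F|)^2+|F(x)||F(y)|\delta_{xy}^2$, the left side has expectation at most $2B|\Delta F|^2$. This also holds when $F(y)=0$. Hence $\mathbb E\sum_jE(f_j)\le2Bd\lambda$.

By (a), $\mathbb E\sum m_j\ge0.95d$. By (b) and (5), $\mathbb E\sum m_j^2\le1.07d+d/16$. Therefore

$$\mathbb E\sum_j(2m_j-m_j^2)\ge3d/4 .$$

Make each $f_j$ with $m_j\ge1/16$ a group by itself. Pack the others greedily into groups of total mass in $[1/16,1/8)$, leaving mass less than $1/16$ unused. Each group contributes at most $1$ to $\sum(2m_j-m_j^2)$, and the unused functions contribute at most $1/8$.

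Discard the groups whose total energy exceeds $16B\lambda$. In expectation at most $d/8$ are discarded, so in some outcome at least $3d/4-1/8-d/8\ge d/2$ remain. The sum of a remaining group has squared norm at least $1/16$. Its energy is at most $16B\lambda$, because the cross terms are nonpositive. Take the supports of these sums and $\Theta_k=256B$. ∎

### C. Proof of Theorem 4

If $\lambda_k=0$, take $k$ connected components. Otherwise put $\lambda=\lambda_k$ and $a=10^4\Theta_k\lambda$. We show that $\Lambda_k\le240a$.

*Step 1: a variational problem.* Minimize

$$J=\sum_{i=1}^R\big(E(\psi_i)-a\|\psi_i\|^2\big)$$

over functions $\psi_i:V\to[0,1]$ with disjoint rigid supports. Without the rigidity constraint, this is a segregation problem of the kind studied in [15].

Subsets of rigid sets are rigid, so the feasible set is a finite union of closed cubes and a minimizer exists. Let $\psi_1,\dots,\psi_m$ be its nonzero members, with supports $S_i$. Varying one value at a time gives

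$$L\psi_i=a\psi_i\ \text{ on }\{0<\psi_i<1\},\qquad L\psi_i\le a\psi_i\ \text{ on }V. \tag{6}$$

Outside $S_i$ the inequality is automatic. In particular, $\lambda_1(S_i)\le a$.

*Step 2: every nonempty rigid set $S$ that avoids $\bigcup_i\{\psi_i=1\}$ has $\lambda_1(S)\ge a/20$.* We use Maz'ya's truncation method [16]. Let $u$ be a ground state of $S$. For $t>0$, put

$$\eta_t=\min\{1,(u/t-1)_+\},\qquad\zeta_t=\min\{1,(u/t-2)_+\}.$$

Since $\eta_t=1$ wherever $\zeta_t>0$, the functions $\psi_i(1-\eta_t)$ and $\zeta_t$ have disjoint rigid supports. At most $R$ of them are nonzero, so they form a competitor.

By (6), $\psi_i\cdot(L\psi_i-a\psi_i)$ vanishes outside $\{\psi_i=1\}$, and on that set $\eta_t=0$. Identity (4) now shows that replacing $\psi_i$ by $\psi_i(1-\eta_t)$ raises $J$ by exactly

$$\sum w_{xy}\psi_i(x)\psi_i(y)(\Delta\eta_t)^2 .$$

These increases sum to at most $E(\eta_t)$. Minimality therefore gives

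$$a\,\mu\{u\ge3t\}\le a\|\zeta_t\|^2\le E(\eta_t)+E(\zeta_t)\le E(\eta_t+\zeta_t). \tag{7}$$

The last step uses that $\Delta\eta_t$ and $\Delta\zeta_t$ have the same sign.

On an edge with $u(x)\ge u(y)$, Cauchy–Schwarz gives

$$\big(\Delta(\eta_t+\zeta_t)\big)^2\le\frac{\Delta u}{t^2}\int_{u(y)}^{u(x)}1_{\{t<s<3t\}}\,ds .$$

Integrating (7) against $t\,dt$ over $(0,\infty)$ yields $a/18\le E(u)\log3$. Since $18\log3<20$, the claim follows.

*Step 3: removing the rigid sets.* Let $\varphi_i$ be the $2a$-plateau of $S_i$, and let $\Phi=\sum_i\varphi_i$. Then $0\le\Phi\le1$ and $L\Phi\le2a\Phi$. By (6) and maximality, $\varphi_i\ge\psi_i$.

By Lemma 3, the disjoint sets $\{\varphi_i>1/2\}$ have $\lambda_1(\cdot)\le240a$. If $m\ge k$, we are done. Otherwise let $d=k-m$.

Let $u_i$ be a ground state of $S_i$. In the span of the first $k$ eigenfunctions of $L$, choose a $d$-dimensional subspace on which $\langle f\varphi_i,u_i\rangle=0$ for all $i$. For $f$ in this subspace, rigidity and (4) give

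$$4a\|f\Phi\|^2\le\sum_iE(f\varphi_i)\le2a\|f\Phi\|^2+E(f).$$

Thus $2a\|f\Phi\|^2\le E(f)$. Put $\tilde f=f\cdot(1-2\Phi)_+$. By Lemma 2 with $M=2$, and since $a\ge8\lambda$,

$$E(\tilde f)\le80E(f),\qquad\|f-\tilde f\|\le2\|f\Phi\|\le\|f\|/2 .$$

The functions $\tilde f$ therefore form a $d$-dimensional space. They are supported in $\{\Phi<1/2\}$ and satisfy $E(\tilde f)\le320\lambda\|\tilde f\|^2$.

*Step 4: rounding and splitting.* Lemma 4 gives $\lceil d/2\rceil$ disjoint subsets of $\{\Phi<1/2\}$ with

$$\lambda_1(\cdot)\le320\Theta_k\lambda<a/20 .$$

They avoid every set $\{\psi_i=1\}$, so by Step 2 none is rigid. By Lemma 1, each contains two disjoint sets with $\lambda_1(\cdot)<4a$. Together with the sets $\{\varphi_i>1/2\}$, this gives at least $m+d=k$ disjoint sets. ∎

### D. Proof of Theorem 5

Call an ordered list of pairs $I_1\subseteq S_1,\dots,I_m\subseteq S_m$ *$t$-isolated* if:

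- $S_j\cap I_i=\emptyset$ whenever $i<j$;
- from every point of $I_j$, the chain leaves $S_j$ by time $1/t$ with probability at most $10^{-6}$.

The sets $I_j$ in such a list are pairwise disjoint.

**Lemma 5.** *Given a $t$-isolated list, every $S$ with $\lambda_1(S)\le t$ has a subset $S'$ that meets at most one $I_i$ and satisfies $\lambda_1(S')\le8t$.*

*Proof.* Let $u$ be a ground state of $S$, and let $T=1/(3t)$. For an event $\mathcal A$ concerning paths on $[0,3T]$, define

$$Q(\mathcal A)=\sum_x\mu_xu(x)\,\mathbb E_x\big[u(X_{3T});\ \mathcal A,\ \text{the path stays in }S\big].$$

This measure is invariant under time reversal. Its total mass is $e^{-3T\lambda_1(S)}\ge e^{-1}$.

*Paths that visit two of the sets.* Record the indices of the sets $I_i$ that a path visits, in order, deleting immediate repetitions. Each transition in this record is an ascent or a descent. Let $\mathcal B$ be the event that there is at least one transition and at least half of the transitions are descents.

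A descent from $I_j$ requires leaving $S_j$. By the strong Markov property at the successive entrance times, a prescribed pattern of ascents and descents with $l$ descents has probability at most $10^{-6l}$. Hence, for every $x$,

$$\mathbb P_x(\mathcal B)\le\sum_{n\ge1}2^n10^{-3n}<0.045^2 .$$

Cauchy–Schwarz and stationarity of $\mu$ give $Q(\mathcal B)\le0.045$. If a path visits two of the sets, then it or its reversal lies in $\mathcal B$. So the paths that visit at most one set have mass at least $e^{-1}-0.09>1/4$.

*Paths that visit at most one set.* Put

$$U_0=S\setminus\bigcup_jI_j,\qquad U_i=S\setminus\bigcup_{j\ne i}I_j,\qquad\kappa=\min_{0\le i\le m}\lambda_1(U_i).$$

The paths whose first third visits no set have mass $\langle u,P_T^{U_0}P_{2T}^Su\rangle\le e^{-\kappa T}$. The same bound holds for the last third.

Every remaining path visits the same $I_i$ in its first and last thirds, and stays in $U_i$. Let $v_i=(P_T^{U_i}-P_T^{U_0})u\ge0$. The events defining the $v_i$ are disjoint, so $\sum_iv_i\le P_T^Su$ and hence $\sum_i\|v_i\|^2\le1$. The remaining paths therefore have mass

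$$\sum_i\langle v_i,P_T^{U_i}v_i\rangle\le e^{-\kappa T}.$$

Altogether $1/4\le3e^{-\kappa T}$, so $\kappa\le3t\log12<8t$. Take $S'$ to be a set $U_i$ attaining $\kappa$. ∎

*Proof of Theorem 5.* Let $n_0$ be the number of connected components. If $k\le n_0$, take $k$ components. Otherwise $\Lambda_{n_0+1}>0$. Put $K=10^8$, $\varepsilon=5\cdot10^{-7}$ and

$$t_l=K^{l-1}\Lambda_{n_0+1},\qquad n_l=\max\{j\le k:\Lambda_j\le t_l\}\qquad(l\ge1).$$

Start with the list of components, taking $I_j=S_j$, and label them $1,\dots,n_0$. Stage $l$ turns a $t_l$-isolated list of length $n_{l-1}$ into a $t_{l+1}$-isolated list of length $n_l$.

Choose $n_l$ disjoint sets with $\lambda_1(\cdot)\le t_l$, and shrink each by Lemma 5. Call the results *candidates*. While the list is shorter than $n_l$, perform one of the following operations:

1. Append an unused candidate that meets no retained old set $I_i$.
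2. Delete an old pair whose set $I_i$ meets at least two unused candidates, and append two of them.

Each operation increases the length by one. If neither is available, then the unused candidates meet distinct retained old sets. The length is then at least the total number of candidates, which is $n_l$. So the process reaches length $n_l$.

A candidate $S'$ is appended as the pair $I\subseteq S'$, where $I=\{\varphi>1-\varepsilon\}$ and $\varphi$ is the $16t_l$-plateau of $S'$. An appended candidate avoids all retained old sets $I_i$ and all other candidates, so the ordering condition is preserved. By Lemma 3(ii), its exit probability at every later stage is at most $\varepsilon+16/K<10^{-6}$. By Lemma 3(i), $\lambda_1(I)\le480t_l/\varepsilon^2$.

Give the label $j$ to the one or two sets appended by the operation that raises the length to $j$. Since $n_{l-1}<j\le k$, we have $t_l\le K\Lambda_j$. After finitely many stages the list has length $k$. The labels of its members define $\iota$, with $C_2=480K/\varepsilon^2$. ∎

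### E. Proof of Theorem 1

Write $\|\cdot\|_{S_p}$ for the Schatten (quasi-)norm. Decomposing a matrix into its rows gives $\|A\|_{S_1}\le\|A\|_{2,1}$.

Let $H=A_1\cdots A_N$. Apply the weighted arithmetic–geometric mean inequality, and then Hölder's inequality for Schatten quasi-norms with $1/(2q)=(N-1)+1/2$:

$$\mathcal P(A)\ge c_N\Big(\|A_NL^{1/2}\|_{S_2}\prod_{i<N}\|A_i\|_{S_1}\Big)^{2q}\ge c_N\|HL^{1/2}\|_{S_{2q}}^{2q}=c_N\operatorname{Tr}\big[(HLH^T)^q\big]. \tag{8}$$

For an upper bound, let $s_j=(\alpha E(h_j)\prod_i\beta_i^2)^q$. Take $A_i=\operatorname{diag}(s_j/\beta_i)$ for $i<N$, and rescale the rows of $H$ accordingly to obtain $A_N$. If $E(h_j)=0$, let $s_j\downarrow0$ instead. This gives the value $c_N\sum_jE(h_j)^q$, and the factors are nonnegative when $H$ is.

For (ii), Cauchy interlacing bounds the right side of (8) below by $c_N\sum_{j\le k}\lambda_j^q$. The upper bound matches this when the rows of $H$ are the first $k$ eigenvectors.

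For (i), take any nonnegative factorization. Say that row $v$ of $A_i$ *belongs to* $j$ if $(A_1\cdots A_{i-1})_{jv}>0$ and row $v$ of $A_i\cdots A_N$ is nonzero. That row of $A_i\cdots A_N$ is then supported within the support of $h_j$. These supports are disjoint, so $v$ belongs to at most one $j$.

Restrict all factors to the indices belonging to $j$. This retains every nonzero term in the expansion of $h_j$, so it gives a factorization of the single row $h_j$. The $k$ restricted factorizations have total cost at most $\mathcal P(A)$. By (8), the $j$-th costs at least $c_NE(h_j)^q$. ∎

### F. Proofs of Theorem 3 and the corollaries

*Theorem 3.* The first inequality in (i) holds because nonnegativity restricts the feasible set. The second follows from Theorems 1 and 2.

For (ii), the hypercube has $\lambda_1=0$ and $\lambda_2=\dots=\lambda_k=2$. Gross's logarithmic Sobolev inequality [18] states that

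$$E(h)\ge\sum_xh(x)^2\log\big(2^kh(x)^2\big)\qquad\text{whenever }\sum_xh(x)^2=1 .$$

By Jensen's inequality, $E(h)\ge\log(2^k/|\operatorname{supp}h|)$. Among $k$ disjoint supports, one has density at most $1/k$, so $\Lambda_k\ge\log k$. At least half have density at most $2/k$, so

$$\sum_jE(h_j)^q\ge\frac k2\Big(\log\frac k2\Big)^q .$$

Compare this with $\sum_{j\le k}\lambda_j^q\le k2^q$ and apply Theorem 1. ∎

*Corollary 1.* By the Cheeger sweep [9, Lemma 2.2], the support of a nonzero $f$ contains a set of conductance at most $\sqrt{2E(f)/\|f\|^2}$. Apply this to ground states of the sets given by Theorem 4. ∎

*Corollary 2.* Let $G=X^TX-\alpha L$ and $M=\gamma_1I-G$. The optimal $U$ is $XH^T$, which is nonnegative when $H$ is. The objective then equals

$$\tfrac12\big(\|X\|_F^2-k\gamma_1+\operatorname{Tr}(HMH^T)\big).$$

Since $M$ is positive semidefinite, it suffices to find $H\ge0$ with $HH^T=I$ and

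$$\operatorname{Tr}(HMH^T)\le2C\log(k+1)\sum_{j\le k}(\gamma_1-\gamma_j).$$

The off-diagonal entries of $G$ are nonnegative. By continuity and compactness we may assume that they are positive. Then $G$ has a positive top eigenvector $v$, and

$$(vf)^TM(vf)=\sum_{\{x,y\}}G_{xy}v_xv_y(\Delta f)^2 .$$

Thus the graph with $w_{xy}=G_{xy}v_xv_y$ and $\mu_x=v_x^2$ has eigenvalues $\gamma_1-\gamma_j$. Apply Theorem 2 to it, and take the rows of $H$ to be $vh_1,\dots,vh_k$. ∎
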